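\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\anti}{anti}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calZ}{{\mathcal Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bfr}{{\mathbf r}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Structured versus unstructured low multilinear rank \\ approximation of antisymmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textit{Key words:} antisymmetric tensor, multilinear rank, Tucker decomposition, antisymmetrizer, Schatten norm.

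\vspace{1ex}
\textit{AMS subject classification.} 15A69, 15A45, 65F99

\begin{abstract}
Begovi\'c Kova\v{c} and Kressner showed that a best antisymmetric approximation of multilinear rank $d$ to a real antisymmetric tensor of order $d$ comes from a best unstructured rank-$1$ approximation. We extend this theorem to a two-sided comparison between unstructured approximation of multilinear rank $(r_1,\ldots,r_d)$ and antisymmetric approximation of multilinear rank $r_1+\cdots+r_d$. Antisymmetrizing and rescaling an unstructured approximation multiplies the captured squared norm by at least $d!/\prod_\mu (r_\mu!)^{1/r_\mu}$. This factor is attained exactly when every value $j$ occurs among the ranks a multiple of $j$ times. The constant in the opposite direction is asymptotically optimal for fixed $d\ge3$ and equal, growing ranks. When all ranks are one, the two constants agree and the original theorem is recovered. The proof rests on a Schatten norm bound that controls all singular values of the antisymmetrizer on a tensor product of subspaces. We also show that the antisymmetric problem of any rank $r\ge d$ is equivalent to an unstructured rank-$1$ problem for an auxiliary tensor of order $r+1$.
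\end{abstract}

\section{Introduction}

Let $\calA\in\R^{n\times\cdots\times n}$ be a tensor of order $d\ge 2$. It is \emph{antisymmetric} if exchanging any two indices reverses the sign of the entry. In the Frobenius inner product, the orthogonal projection onto such tensors is the antisymmetrizer
\[
 \anti(\calB)(i_1,\ldots,i_d)=\frac1{d!}\sum_{\pi\in S_d}\sign(\pi)\,\calB(i_{\pi(1)},\ldots,i_{\pi(d)}).
\]
Discretized wave functions of $d$ fermions are the standard example. The simplest of them, the multiples of $\anti(u_1\otimes\cdots\otimes u_d)$, are called Slater determinants.

One can approximate $\calA$ by a tensor of low multilinear rank with or without regard to its structure. A best antisymmetric approximation of multilinear rank at most $R$ has squared error $\|\calA\|^2-f_R(\calA)$, where
\begin{equation}\label{eq:f}
 f_R(\calA)=\max\big\{\|\calA\times_1U^T\cdots\times_dU^T\|^2:\ U\in\R^{n\times R},\ U^TU=I\big\}.
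\end{equation}
A best unstructured approximation of multilinear rank at most $\bfr=(r_1,\ldots,r_d)$ has squared error $\|\calA\|^2-g_\bfr(\calA)$, where
\begin{equation}\label{eq:g}
 g_\bfr(\calA)=\max\big\{\|\calA\times_1U_1^T\cdots\times_dU_d^T\|^2:\ U_\mu\in\R^{n\times r_\mu},\ U_\mu^TU_\mu=I\big\};
\end{equation}
see~\cite{BK,DDV}, and~\cite{KB} for the notation. Begovi\'c Kova\v{c} and Kressner~\cite[Theorem 4.2]{BK} linked the two problems at the smallest possible ranks:
\begin{equation}\label{eq:BK}
 f_d(\calA)=d!\,g_{(1,\ldots,1)}(\calA).
\end{equation}
(The arXiv version of~\cite{BK} attaches the factor $d!$ to the norms; it belongs to their squares.) Begovi\'c Kova\v{c} and Peri\v{s}a~\cite{BP} developed this equivalence for tensors of order three and also considered partial antisymmetry. The search for a closest Slater determinant has been studied by Zhang and Mauser~\cite{ZM} and, recently, by Paul, Zhao, and Dai~\cite{PZD}. Zhang and Kollar~\cite{ZK} gave an iterative method for~\eqref{eq:f} with general $R$. For larger unstructured ranks, it is proposed in~\cite[Remark 4.4]{BK} to merge the factors $U_1,\ldots,U_d$ into one factor with $r_1+\cdots+r_d$ columns. That proposal is assessed numerically, and we know of no earlier counterpart of~\eqref{eq:BK} for it.

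Our main result, Theorem~\ref{thm:main}, provides this counterpart. For $R=r_1+\cdots+r_d\le n$ and every real antisymmetric $\calA$, it states that
\begin{equation}\label{eq:main}
 c_\bfr\,g_\bfr(\calA)\le f_R(\calA)\le C_\bfr\,g_\bfr(\calA),
\end{equation}
where
\begin{equation}\label{eq:constants}
 c_\bfr=\frac{d!}{\prod_{\mu=1}^d(r_\mu!)^{1/r_\mu}},\qquad
 C_\bfr=\frac{R(R-1)\cdots(R-d+1)}{r_1r_2\cdots r_d}.
\end{equation}
For $\bfr=(1,\ldots,1)$ both constants equal $d!$, so~\eqref{eq:main} contains~\eqref{eq:BK}. The lower bound is constructive: one replaces an unstructured approximation $\calB$ by $c_\bfr\anti(\calB)$, and no orthogonality between the factors of $\calB$ is needed. We call $\bfr$ \emph{balanced} if, for each $j\ge1$, the number of modes with $r_\mu=j$ is divisible by $j$. An example is $(r,\ldots,r)$ with $r$ dividing $d$. The constant $c_\bfr$ is attained precisely for balanced $\bfr$. The constant $C_\bfr$ is asymptotically optimal for fixed $d\ge3$ and $\bfr=(r,\ldots,r)$ with $r\to\infty$.

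The difficult part is the lower bound. Applying~\eqref{eq:BK} to each entry of the core tensor only gives the constant $d!/(r_1\cdots r_d)$, and applying it to fibers saves just one of the factors $r_\mu$. Compared with $d!/(r_1\cdots r_d)$, the constant $c_\bfr$ gains a factor between $\sqrt2$ and $e$ from \emph{every} mode with $r_\mu\ge2$. It is meant for ranks up to about $d$: we have $c_\bfr\ge1$ if all $r_\mu\le d$, whereas the trivial bound $f_R\ge g_\bfr$ is better if all $r_\mu>d$.

We derive the lower bound from a stronger statement. If $s_1,s_2,\ldots$ are the singular values of the antisymmetrizer restricted to a tensor product of subspaces of dimensions $r_1,\ldots,r_d$, then
\begin{equation}\label{eq:introschatten}
 \sum_i (c_\bfr s_i^2)^p\le1,\qquad p=10\max_\mu r_\mu .
\end{equation}
Neither the bound nor the exponent depends on $n$. For coordinate subspaces and $n=d$, there is only one term, and~\eqref{eq:introschatten} is the inequality for permanents conjectured by Minc~\cite{Minc} and proved by Br\`egman~\cite{Bregman}. For general subspaces and $n=d$, the permanent becomes a mixed discriminant. To our knowledge, the question of such bounds for mixed discriminants, and for the mixed forms of hyperbolic polynomials studied in~\cite{Gurvits}, goes back to Gurvits. Barvinok~\cite{Barvinok} proved a weak version for well-conditioned matrices. The approximation problem, however, is only of interest for $n>d$ and for tensors that are not Slater determinants. Hyperbolicity then fails in general; see Remark~\ref{rem:special}.

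Our proof borrows several ideas. Expanding along each mode and averaging logarithms is the pattern of Schrijver's proof~\cite{Schrijver} of Br\`egman's theorem; see also~\cite{Radha}. Extensions of permanental bounds to fractional entries appear in~\cite{Soules}, and inductions that use optimality conditions at a maximizer appear in~\cite{GS,Samorodnitsky}. Attaching independent Bernoulli variables to eigenvalues is familiar from determinantal processes~\cite{HKPV}. We use it to construct a matrix function whose change under the removal of one direction can be computed exactly.

Section~\ref{sec:function} introduces this function. Section~\ref{sec:anti} proves~\eqref{eq:introschatten} and determines when equality holds. Section~\ref{sec:approx} contains the comparison~\eqref{eq:main}, the optimality of its constants, and an exact reduction of~\eqref{eq:f} to a rank-$1$ problem.

\section{An auxiliary matrix function}\label{sec:function}

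The induction in Section~\ref{sec:anti} compresses orthogonal projections to hyperplanes, which produces eigenvalues strictly between $0$ and $1$. We therefore extend the quantity $\log(r!)/r$ from projections of rank $r$ to all symmetric matrices with eigenvalues in $[0,1]$.

\subsection{Scalar estimates}

We set
\[
 \varphi(0)=-\tfrac35,\qquad \varphi(j)=\frac{\log j!}{j},\qquad \kappa_j=\varphi(j)-\varphi(j-1),\qquad j\ge1,
\]
so that $\kappa_1=3/5$. For convenience, let $\kappa_0=0$. From $j\varphi(j)-(j-1)\varphi(j-1)=\log j$ we get
\begin{equation}\label{eq:phiid}
 \varphi(j)+j\kappa_j=\log j+\kappa_j,\qquad j\ge1.
\end{equation}

\begin{lemma}\label{lemma:kappa}
The numbers $\kappa_j$ satisfy
\begin{itemize}
\item[(i)] $\frac{3}{4j+1}\le\kappa_j\le\log(1+\frac1j)<\frac1j$ for $j\ge1$;
\item[(ii)] $\kappa_{j+1}<\kappa_j$ for $j\ge1$;
\item[(iii)] $j\kappa_j+\kappa_{j+1}\le1-\frac1{10(j+1)}$ for $j\ge0$.
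\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda_j=\log(1+1/j)$. Subtracting two consecutive instances of~\eqref{eq:phiid} gives
\begin{equation}\label{eq:rec}
 (j+1)\kappa_{j+1}=(j-1)\kappa_j+\lambda_j,\qquad j\ge1.
\end{equation}

(i) Multiplying~\eqref{eq:rec} by $j$ and summing shows that, for $j\ge2$, the number $j\kappa_j$ is the mean of $i\lambda_i$ over $i=1,\ldots,j-1$. Since $i\lambda_i$ increases with $i$, the sequence $j\kappa_j$, $j\ge2$, increases and satisfies $j\kappa_j\le j\lambda_j$. Together with $3/5<\log 2$, this is the upper bound. The lower bound follows from $\kappa_1=3/5$, from $\kappa_2=\frac12\log2>\frac13$, and from $j\kappa_j\ge3\kappa_3=\frac12\log\frac92>\frac34$ for $j\ge3$.

(ii) By~\eqref{eq:rec} and (i), $(j+1)(\kappa_j-\kappa_{j+1})=2\kappa_j-\lambda_j\ge\frac6{4j+1}-\frac1j>0$.

(iii) For $j\le4$, the claim follows from
\[
 \kappa_1=0.6,\quad \kappa_2<0.347,\quad \kappa_3<0.251,\quad \kappa_4<0.198,\quad \kappa_5<0.163 .
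\]
For $j\ge5$, it suffices by (i) to show that $j\kappa_j\le1-1.1/(j+1)$. This is true for $j=5$. The trapezoidal rule gives $\lambda_j\le\frac1j-\frac1{2j(j+1)}$, so by~\eqref{eq:rec} the bound for $j$ implies
\[
 (j+1)\kappa_{j+1}\le1-\frac{1.1j-0.6}{j(j+1)}\le1-\frac{1.1}{j+2}.
\]
The last inequality is equivalent to $j\ge2.4$.
\end{proof}

\subsection{Definition and compression}

For $x\in[0,1]^n$, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with $\E\xi_k=x_k$, and let $N=\xi_1+\cdots+\xi_n$. We define
\begin{equation}\label{eq:Fw}
 F(x)=\E\,\varphi(N),\qquad w_k(x)=\E[\xi_k\kappa_N]=x_k\,\E\,\kappa_{N-\xi_k+1}=x_k\frac{\partial F}{\partial x_k}(x).
\end{equation}
These functions are affine in each coordinate of $x$, and $F$ is symmetric. For a symmetric matrix $X$ with vector of eigenvalues $x\in[0,1]^n$, we put $F(X)=F(x)$. An orthogonal projection $P$ of rank $r$ then has $F(P)=\varphi(r)$. By Lemma~\ref{lemma:kappa}~(i),
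\begin{equation}\label{eq:radial}
 \frac{d}{dt}F(tX)\Big|_{t=1}=\sum_kw_k(x)=\E[N\kappa_N]<1 .
\end{equation}

\begin{lemma}\label{lemma:compress}
Let $X=\sum_kx_ku_ku_k^T$ with $x\in[0,1]^n$ and an orthonormal basis $u_1,\ldots,u_n$, and set $W=\sum_kw_k(x)u_ku_k^T$. Then, for every unit vector $u$ and $Q=I-uu^T$,
\[
 F(QXQ)=F(X)-u^TWu .
\]
\end{lemma}

\begin{proof}
The distribution of $N$ is determined by $\E(1+z)^N=\det(I+zX)$, $z>0$. By the formula for the determinant of a rank-$1$ update,
\begin{align*}
 \det(I+zQXQ)&=\det(I+zX-zXuu^T)=\det(I+zX)\,u^T(I+zX)^{-1}u\\
 &=\sum_k(u^Tu_k)^2\,\E(1+z)^{N-\xi_k}.
\end{align*}
The distribution attached to $QXQ$ is thus the mixture of the distributions of $N-\xi_k$ with weights $(u^Tu_k)^2$. The claim follows from $\varphi(N-\xi_k)=\varphi(N)-\xi_k\kappa_N$.
\end{proof}

\subsection{Two inequalities}

\begin{lemma}\label{lemma:chord}
Let $x\in[0,1]^n$ with $\max_kx_k=1$, and write $w_k=w_k(x)$. Then
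\begin{equation}\label{eq:chord}
 \log\sum_kx_ke^{w_k}\le F(x)+\sum_kw_k=\E[\log N+\kappa_N].
\end{equation}
The inequality is strict unless $x\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
We may assume that $x_1=1$. Then $N\ge1$, and the identity in~\eqref{eq:chord} follows from~\eqref{eq:phiid}. Let $Z=\sum_kx_ke^{w_k}$. If $x\in\{0,1\}^n$ has $m$ ones, then $\log Z=\log m+\kappa_m$ and equality holds. The right-hand side of~\eqref{eq:chord} is affine in each coordinate. It therefore suffices to show, for each $j\ge2$ and with $Z$ regarded as a function of $t=x_j$, that
\begin{equation}\label{eq:belowchord}
 Z(t)<Z(0)^{1-t}Z(1)^t,\qquad 0<t<1.
\end{equation}

Let $M=N-\xi_j\ge1$, $s=\E M$, and $v=\E\kappa_{M+1}$. None of these depends on $t$. We have
\[
 Z(t)=B_t+te^{tv},\qquad B_t=\sum_{k\ne j}x_ke^{w_k(t)} .
\]
For $k\ne j$, the function $w_k(t)$ is affine, and $w_k(0)\ge w_k(1)\ge0$ by Lemma~\ref{lemma:kappa}~(ii). Moreover, $w_1(0)=\E\kappa_M$ and $w_1(1)=v$. Treating $k=1$ separately, we obtain
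\[
 B_0-B_1e^{-v}\ge\big(e^{\E\kappa_M}-1\big)+(s-1)(1-e^{-v})\ge\E\kappa_M+(s-1)\frac{v}{1+v}.
\]
Lemma~\ref{lemma:kappa}~(i) and Jensen's inequality give $\E\kappa_M\ge3/(4s+1)$ and $v\ge3/(4s+5)$. Hence
\begin{equation}\label{eq:half}
 B_0-B_1e^{-v}\ge\frac3{4s+1}+\frac{3(s-1)}{4s+8}=\frac12+\frac{4s^2-15s+17}{(4s+1)(4s+8)}>\frac12,
\end{equation}
because the quadratic in the numerator has negative discriminant. By convexity of $z\mapsto z^{t-1}$, and since $B_1+e^v/2<B_0e^v$ by~\eqref{eq:half},
\[
 (B_1+e^v)^t-B_1^t=t\int_0^{e^v}(B_1+z)^{t-1}\,dz\ge te^v\Big(B_1+\frac{e^v}2\Big)^{t-1}>te^{tv}B_0^{t-1}.
\]
H\"older's inequality gives $B_t\le B_0^{1-t}B_1^t$. Consequently,
\[
 Z(t)\le B_0^{1-t}B_1^t+te^{tv}<B_0^{1-t}(B_1+e^v)^t,
\]
which is~\eqref{eq:belowchord}.
\end{proof}

The next lemma adds weights $y_k$, which will play the role of occupation numbers. They account for antisymmetric tensors that are not Slater determinants.

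\begin{lemma}\label{lemma:weights}
Let $x\in[0,1]^n$ have at most $r$ nonzero entries and $\max_kx_k=1$, and let $\theta=1-1/(10r)$. Then, for every $y\in[0,1]^n$,
\begin{equation}\label{eq:weights}
 \sum_kx_ky_k^\theta e^{w_k}\le\exp\Big(F(x)+\sum_kw_ky_k\Big).
\end{equation}
If equality holds, then $x\in\{0,1\}^n$, and $y_k=1$ whenever $x_k=1$.
\end{lemma}

\begin{proof}
Set $z_k=x_k\exp\big(w_k-F(x)-\sum_iw_i\big)$, so that $\sum_kz_k\le1$ by Lemma~\ref{lemma:chord}. We first show that
\begin{equation}\label{eq:wz}
 w_k\le\theta z_k .
\end{equation}
We may assume that $x_k>0$. Then $M=N-\xi_k\le r-1$; let $s=\E M$. If $\xi_k=1$, then $N=M+1$. If $\xi_k=0$, then $N=M\ge1$, and $\log M+\kappa_M\le\log(M+1)$ by Lemma~\ref{lemma:kappa}~(i). Therefore
\[
 F(x)+\sum_iw_i-w_k=\E[\log N+(1-\xi_k)\kappa_N]\le\E\log(M+1)\le\log(s+1),
\]
that is, $z_k\ge x_k/(s+1)$. On the other hand, Lemma~\ref{lemma:kappa}~(ii) yields
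\[
 s\,\E\kappa_{M+1}\le\sum_{i\ne k}x_i\,\E\kappa_{M-\xi_i+1}=\E[M\kappa_M].
\]
Thus $(s+1)\E\kappa_{M+1}\le\E[M\kappa_M+\kappa_{M+1}]\le\theta$ by Lemma~\ref{lemma:kappa}~(iii). As $w_k=x_k\E\kappa_{M+1}$, this proves~\eqref{eq:wz}.

Using $y_k^\theta\le1-\theta(1-y_k)$, we now get
\[
 \sum_kz_ky_k^\theta\le\sum_kz_k-\sum_kw_k(1-y_k)\le1-\sum_kw_k(1-y_k)\le\exp\Big(-\sum_kw_k(1-y_k)\Big),
\]
which is~\eqref{eq:weights}. Equality requires $\sum_kz_k=1$ and $\sum_kw_k(1-y_k)=0$. The first condition forces $x\in\{0,1\}^n$ by Lemma~\ref{lemma:chord}. The second forces $y_k=1$ whenever $x_k>0$, because then $w_k>0$.
\end{proof}

\section{The antisymmetrizer on tensors of low multilinear rank}\label{sec:anti}

\subsection{Contractions}

Let $\Lambda_d$ be the space of antisymmetric $n\times\cdots\times n$ tensors of order $d$, with $\Lambda_1=\R^n$ and $\Lambda_0=\R$. For symmetric $X_1,\ldots,X_d\in\R^{n\times n}$, we define an operator on $\Lambda_d$ by
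\[
 T(X_1,\ldots,X_d)\calA=d!\,\anti(\calA\times_1X_1\cdots\times_dX_d).
\]
For $d=0$ it is the identity. This operator is self-adjoint, with quadratic form
\begin{equation}\label{eq:form}
 \langle\calA,T(X_1,\ldots,X_d)\calA\rangle=d!\,\langle\calA,\calA\times_1X_1\cdots\times_dX_d\rangle .
\end{equation}
It is linear in each $X_\mu$, does not depend on their order, and is positive semidefinite if all $X_\mu$ are.

Diagonal matrices provide a useful example. If $X_\mu$ has the $\mu$th row of $K\in\R^{d\times n}$ on its diagonal, then expanding the antisymmetrizer shows that
\begin{equation}\label{eq:diag}
 T(X_1,\ldots,X_d)\anti(e_{i_1}\otimes\cdots\otimes e_{i_d})=\per(K_J)\anti(e_{i_1}\otimes\cdots\otimes e_{i_d}),
\end{equation}
where $K_J$ consists of the columns of $K$ indexed by $J=\{i_1<\cdots<i_d\}$.

For a unit vector $u$, let $a_u:\Lambda_d\to\Lambda_{d-1}$ be the contraction $a_u\calA=\sqrt d\,\calA\times_du^T$. The following facts are standard in the theory of fermions; the first is the Pauli bound on occupation numbers~\cite{Coleman}.

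\begin{lemma}\label{lemma:contract}
Let $u$ be a unit vector, $Q=I-uu^T$, and $T=T(X_1,\ldots,X_d)$. Then
\begin{itemize}
\item[(i)] $\|a_u\calA\|\le\|\calA\|$ for all $\calA\in\Lambda_d$;
\item[(ii)] $T(X_1,\ldots,X_{d-1},uu^T)=a_u^*\,T(QX_1Q,\ldots,QX_{d-1}Q)\,a_u$;
\item[(iii)] $\sum_{\mu=1}^dT(X_1,\ldots,X_\mu uu^T+uu^TX_\mu,\ldots,X_d)=a_u^*a_uT+Ta_u^*a_u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After an orthogonal change of basis, $u=e_1$. The $d$ slices of $\calA$ in which one index equals $1$ have the same norm. No two of them share a nonzero entry, since entries with a repeated index vanish.

(ii) Contracting $a_u\calA$ with $u$ in any further mode gives zero. Hence $a_u\calA\times_\nu Q=a_u\calA$ for all $\nu<d$, and both sides have the same quadratic form by~\eqref{eq:form}.

(iii) The map $\calA\mapsto\sum_\mu\calA\times_\mu uu^T$ is self-adjoint and commutes with $\anti$. Its quadratic form on $\Lambda_d$ is $\|a_u\calA\|^2$, so its restriction to $\Lambda_d$ is $a_u^*a_u$. The claim now follows from the definition of $T$.
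\end{proof}

\subsection{A bound on all singular values}

For a positive semidefinite operator $T$, we write $\|T\|_p=(\tr T^p)^{1/p}$ for its Schatten norm. We say that nonzero subspaces $V_1,\ldots,V_d$ of $\R^n$ form a \emph{block configuration} if any two of them are equal or orthogonal, and each $V_\mu$ occurs exactly $\dim V_\mu$ times in the list. Their sum then has dimension $d$. For $n\ge d$, a block configuration with dimensions $\bfr$ exists if and only if $\bfr$ is balanced.

\begin{theorem}\label{thm:schatten}
Let $r\ge1$ be an integer and $p=10r$. Let $X_1,\ldots,X_d\in\R^{n\times n}$ be symmetric matrices of rank at most $r$ with eigenvalues in $[0,1]$. Then
\begin{equation}\label{eq:schatten}
 \|T(X_1,\ldots,X_d)\|_p\le\exp\sum_{\mu=1}^dF(X_\mu).
\end{equation}
Equality holds if and only if the $X_\mu$ are orthogonal projections whose ranges form a block configuration. In that case, $T(X_1,\ldots,X_d)$ has rank one, and its range is spanned by the Slater determinant of a basis of the sum of these ranges.
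\end{theorem}

\begin{proof}
For a block configuration, we apply~\eqref{eq:diag} in an adapted orthonormal basis. Only one set $J$ has a nonzero permanent. Each distinct subspace of dimension $j$ contributes the factor $j!=e^{j\varphi(j)}$ to it. This gives equality in~\eqref{eq:schatten} and the last assertion.

We prove the inequality and the necessity of the equality condition by induction on $d$. The case $d=0$ is trivial. Let $d\ge1$, and let $\tau$ be the maximum of
\[
 \|T(X_1,\ldots,X_d)\|_p\exp\Big(-\sum_\mu F(X_\mu)\Big)
\]
over the compact set of admissible tuples. We may assume that $\tau>0$. Fix any maximizer $(X_1,\ldots,X_d)$ and write $T=T(X_1,\ldots,X_d)$.

\medskip
\emph{Step 1: Optimality conditions.}
Replacing $X_\mu$ by $tX_\mu$ multiplies $\|T\|_p$ by $t$. By~\eqref{eq:radial}, this would increase the objective for $t$ slightly larger than $1$. Hence the largest eigenvalue of each $X_\mu$ is $1$.

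Let $G_\mu$ be the gradient of $\log\|T\|_p$ with respect to $X_\mu$. It is the symmetric matrix that satisfies
\[
 \tr(G_\mu Y)=\frac{\tr\big(T^{p-1}\,T(X_1,\ldots,X_{\mu-1},Y,X_{\mu+1},\ldots,X_d)\big)}{\tr T^p}
\]
for all symmetric $Y$. In particular, $G_\mu$ is positive semidefinite and $\tr(G_\mu X_\mu)=1$. Orthogonal similarity transformations of $X_\mu$ preserve both admissibility and $F(X_\mu)$. Therefore $\tr\big(G_\mu(\Omega X_\mu-X_\mu\Omega)\big)=0$ for all skew-symmetric $\Omega$, which means that $G_\mu$ and $X_\mu$ commute. We choose any common orthonormal eigenbasis $u_{\mu1},\ldots,u_{\mu n}$ and write
\[
 X_\mu=\sum_kx_{\mu k}u_{\mu k}u_{\mu k}^T,\qquad
 G_\mu X_\mu=\sum_kq_{\mu k}u_{\mu k}u_{\mu k}^T,\qquad
 W_\mu=\sum_kw_{\mu k}u_{\mu k}u_{\mu k}^T,
\]
with $W_\mu$ as in Lemma~\ref{lemma:compress}. Here $q_{\mu k}\ge0$ and $\sum_kq_{\mu k}=1$.

Let $\rho=\sum_\mu G_\mu X_\mu$. Multiplying the identity of Lemma~\ref{lemma:contract}~(iii) by $T^{p-1}$ and taking traces gives
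\begin{equation}\label{eq:rho}
 u^T\rho u=\frac{\tr(a_uT^pa_u^*)}{\tr T^p}
\end{equation}
for every unit vector $u$. By Lemma~\ref{lemma:contract}~(i), the numbers $y_{\mu k}=u_{\mu k}^T\rho u_{\mu k}$ lie in $[0,1]$.

\medskip
\emph{Step 2: Removing one mode.}
Let $\theta=1-1/p$. Fix $\mu$ and $k$, put $u=u_{\mu k}$ and $Q=I-uu^T$, and let $T'$ be the operator on $\Lambda_{d-1}$ formed from the matrices $QX_\nu Q$, $\nu\ne\mu$. These matrices are again admissible. By Lemma~\ref{lemma:contract}~(ii) and H\"older's inequality for Schatten norms,
\[
 u^TG_\mu u\,\tr T^p=\tr\big(a_uT^{p-1}a_u^*\,T'\big)\le\|a_uT^{p-1}a_u^*\|_{1/\theta}\,\|T'\|_p .
\]
For $\|\calB\|\le1$, Jensen's inequality gives $\langle\calB,T^{p-1}\calB\rangle^{1/\theta}\le\langle\calB,T^p\calB\rangle$. We apply this to the images under $a_u^*$ of an orthonormal eigenbasis of $a_uT^{p-1}a_u^*$ and sum. With~\eqref{eq:rho}, this yields
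\[
 \|a_uT^{p-1}a_u^*\|_{1/\theta}\le\big(\tr(a_uT^pa_u^*)\big)^\theta=(y_{\mu k}\tr T^p)^\theta .
\]
Since $q_{\mu k}=x_{\mu k}\,u^TG_\mu u$, the induction hypothesis and Lemma~\ref{lemma:compress} now imply
\begin{equation}\label{eq:onestep}
 q_{\mu k}\|T\|_p\le x_{\mu k}y_{\mu k}^\theta\|T'\|_p\le x_{\mu k}y_{\mu k}^\theta\exp\sum_{\nu\ne\mu}\big(F(X_\nu)-u_{\mu k}^TW_\nu u_{\mu k}\big).
\end{equation}
For $q_{\mu k}>0$, it follows that
\begin{equation}\label{eq:logstep}
 \log\tau\le\log\frac{x_{\mu k}y_{\mu k}^\theta}{q_{\mu k}}-F(X_\mu)-\sum_{\nu\ne\mu}u_{\mu k}^TW_\nu u_{\mu k}.
\end{equation}

\medskip
\emph{Step 3: Averaging.}
We multiply~\eqref{eq:logstep} by $q_{\mu k}$ and sum over $\mu$ and $k$. The last terms add up to
\[
 \sum_\nu\tr\big(W_\nu(\rho-G_\nu X_\nu)\big)=\sum_\nu\sum_kw_{\nu k}(y_{\nu k}-q_{\nu k}).
\]
Hence, by concavity of the logarithm and by Lemma~\ref{lemma:weights},
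\begin{align}
 d\log\tau&\le\sum_\mu\Big(\sum_{k:\,q_{\mu k}>0}q_{\mu k}\log\frac{x_{\mu k}y_{\mu k}^\theta e^{w_{\mu k}}}{q_{\mu k}}-F(X_\mu)-\sum_kw_{\mu k}y_{\mu k}\Big)\nonumber\\
 &\le\sum_\mu\Big(\log\sum_kx_{\mu k}y_{\mu k}^\theta e^{w_{\mu k}}-F(X_\mu)-\sum_kw_{\mu k}y_{\mu k}\Big)\le0.\label{eq:average}
\end{align}
This proves~\eqref{eq:schatten}.

\medskip
\emph{Step 4: Equality.}
A tuple that attains equality in~\eqref{eq:schatten} is a maximizer with $\tau=1$. All inequalities in~\eqref{eq:average} are then equalities, and so are those in~\eqref{eq:onestep} whenever $q_{\mu k}>0$. By Lemma~\ref{lemma:weights}, $X_\mu$ is the orthogonal projection onto a nonzero subspace $V_\mu$, and $y_{\mu k}=1$ whenever $u_{\mu k}\in V_\mu$. Let $r_\mu=\dim V_\mu$. Equality in the concavity step means that $q_{\mu k}$ is proportional to $x_{\mu k}y_{\mu k}^\theta e^{w_{\mu k}}$. Thus $G_\mu X_\mu=X_\mu/r_\mu$.

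In particular, every unit vector $u\in V_\mu$ can be included in the common eigenbasis chosen in Step~1, and it has weight $1/r_\mu>0$. Equality in~\eqref{eq:onestep} and the induction hypothesis show that $QX_\nu Q$ is a projection for each $\nu\ne\mu$. Its trace $r_\nu-\|X_\nu u\|^2$ is an integer, so $\|X_\nu u\|\in\{0,1\}$. The set of lines in $V_\mu$ is connected, and hence either $V_\mu\subset V_\nu$ or $V_\mu\perp V_\nu$. Exchanging $\mu$ and $\nu$, we see that the two spaces are equal or orthogonal. Finally, for $u_{\mu k}\in V_\mu$,
\[
 1=y_{\mu k}=\sum_\nu\frac{\|X_\nu u_{\mu k}\|^2}{r_\nu}=\frac{\#\{\nu:V_\nu=V_\mu\}}{r_\mu}.
\]
The ranges therefore form a block configuration.
\end{proof}

\begin{corollary}\label{cor:anti}
Let $V_1,\ldots,V_d\subset\R^n$ be subspaces of dimensions $r_1,\ldots,r_d\ge1$. Then the singular values of $\anti:V_1\otimes\cdots\otimes V_d\to\Lambda_d$ satisfy~\eqref{eq:introschatten}. In particular, every $\calB\in\R^{n\times\cdots\times n}$ of multilinear rank at most $\bfr$ satisfies
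\begin{equation}\label{eq:antibound}
 c_\bfr\|\anti(\calB)\|^2\le\|\calB\|^2 .
\end{equation}
\end{corollary}

\begin{proof}
Let $P_\mu$ be the orthogonal projection onto $V_\mu$. The adjoint of the map in question is $\calA\mapsto\calA\times_1P_1\cdots\times_dP_d$. Its nonzero squared singular values are therefore the nonzero eigenvalues of $T(P_1,\ldots,P_d)/d!$. Since $\exp\sum_\mu F(P_\mu)=d!/c_\bfr$, the claim follows from Theorem~\ref{thm:schatten}.
\end{proof}

\begin{remark}\label{rem:special}
By~\eqref{eq:diag}, Theorem~\ref{thm:schatten} shows that a matrix $K\in\{0,1\}^{d\times n}$ with positive row sums $r_\mu$ satisfies
\[
 \sum_{|J|=d}\per(K_J)^p\le\prod_{\mu=1}^d(r_\mu!)^{p/r_\mu},\qquad p=10\max_\mu r_\mu .
\]
Br\`egman's theorem gives this bound for each term separately.

For a Slater determinant $\calA$, the expression~\eqref{eq:form} is a multiple of a mixed discriminant. For general $\calA$, it is the mixed form of the polynomial $X\mapsto\langle\calA,\calA\times_1X\cdots\times_dX\rangle$, which need not be hyperbolic with respect to $I$. For example, let $\calA=\anti(e_1\otimes e_2+e_3\otimes e_4)$. At $X=\diag(1,1,-1,-1)-tI$, the polynomial equals $1+t^2$, which has no real zeros.
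\end{remark}

\begin{remark}
We do not claim that the exponent $10r$ is optimal, but it has to grow with $r$. For $n=r$, $d=r-1$, and $X_\mu=I$, the left-hand side of~\eqref{eq:schatten} is $r^{1/p}(r-1)!$. The right-hand side is $(r!)^{1-1/r}<e\,(r-1)!$. Hence $p>\log r$ is necessary.
\end{remark}

\subsection{Lower bounds on the approximation error}

A nonzero antisymmetric tensor has multilinear rank at least $d$ \cite[Corollary 2.3]{BK}. The next corollary quantifies its distance from tensors of smaller rank. It also shows what is lost when several tensors, such as the lowest eigenstates of a Hamiltonian, share the same factors.

\begin{corollary}\label{cor:distance}
Let $\calA_1,\ldots,\calA_m\in\Lambda_d$ be orthonormal. Let $\calB_1,\ldots,\calB_m\in V_1\otimes\cdots\otimes V_d$, where $\dim V_\mu=r_\mu\ge1$, and set $p=10\max_\mu r_\mu$. Then
\[
 \frac1m\sum_{i=1}^m\|\calA_i-\calB_i\|^2\ge1-\frac1{c_\bfr\,m^{1/p}} .
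\]
\end{corollary}

\begin{proof}
With $T=T(P_1,\ldots,P_d)$ as above, $\|\calA_i-\calB_i\|^2\ge1-\langle\calA_i,T\calA_i\rangle/d!$. H\"older's inequality gives $\sum_i\langle\calA_i,T\calA_i\rangle\le m^{1-1/p}\|T\|_p\le m^{1-1/p}d!/c_\bfr$.
\end{proof}

For $\bfr=(d-1,\ldots,d-1)$, we have $1/c_\bfr=((d-1)!)^{1/(d-1)}/d$. This number is at most $1/2$ and tends to $1/e$ as $d\to\infty$. An approximation with all ranks below $d$ therefore misses at least half of the squared norm of an antisymmetric tensor.

\section{Structured and unstructured approximation}\label{sec:approx}

\subsection{Comparison for arbitrary multilinear ranks}

We now turn to the extension of~\eqref{eq:BK}. The assumption $R\le n$ can always be met by bordering $\calA$ with zeros, which changes none of the best approximation errors.

\begin{theorem}\label{thm:main}
Let $\calA\in\R^{n\times\cdots\times n}$ be antisymmetric of order $d\ge2$. Let $r_1,\ldots,r_d$ be positive integers with $R=r_1+\cdots+r_d\le n$, and let $c_\bfr$, $C_\bfr$ be given by~\eqref{eq:constants}.
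\begin{itemize}
\item[(i)] For every tensor $\calB$ of multilinear rank at most $\bfr$, the antisymmetric tensor $c_\bfr\anti(\calB)$ has multilinear rank at most $R$ and satisfies
\[
 \|\calA\|^2-\|\calA-c_\bfr\anti(\calB)\|^2\ge c_\bfr\big(\|\calA\|^2-\|\calA-\calB\|^2\big).
\]
\item[(ii)] We have $c_\bfr\,g_\bfr(\calA)\le f_R(\calA)\le C_\bfr\,g_\bfr(\calA)$.
\item[(iii)] For $\calA\ne0$, the equality $c_\bfr\,g_\bfr(\calA)=f_R(\calA)$ holds if and only if $\bfr$ is balanced and $f_R(\calA)=f_d(\calA)$. In particular, it holds for all Slater determinants when $\bfr$ is balanced.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\calB\in V_1\otimes\cdots\otimes V_d$, then $\anti(\calB)\in V\otimes\cdots\otimes V$ with $V=V_1+\cdots+V_d$. This gives the bound on the rank. Since $\langle\calA,\anti(\calB)\rangle=\langle\calA,\calB\rangle$, inequality~\eqref{eq:antibound} yields
\[
 \|\calA\|^2-\|\calA-c_\bfr\anti(\calB)\|^2=2c_\bfr\langle\calA,\calB\rangle-c_\bfr^2\|\anti(\calB)\|^2\ge c_\bfr\big(2\langle\calA,\calB\rangle-\|\calB\|^2\big),
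\]
as claimed.

(ii) The lower bound is (i) for a best unstructured approximation $\calB$. For the upper bound, let $U$ attain the maximum in~\eqref{eq:f}. Choose uniformly at random an ordered partition of $\{1,\ldots,R\}$ into sets $J_1,\ldots,J_d$ of sizes $r_1,\ldots,r_d$, and let $U_\mu$ consist of the columns of $U$ indexed by $J_\mu$. A tuple of $d$ distinct indices belongs to $J_1\times\cdots\times J_d$ with probability $1/C_\bfr$. All other entries of the antisymmetric core $\calA\times_1U^T\cdots\times_dU^T$ vanish. Hence
\[
 g_\bfr(\calA)\ge\E\,\|\calA\times_1U_1^T\cdots\times_dU_d^T\|^2=f_R(\calA)/C_\bfr .
\]

(iii) Suppose that equality holds. Let $U_1,\ldots,U_d$ attain the maximum in~\eqref{eq:g}, and set $T=T(U_1U_1^T,\ldots,U_dU_d^T)$. Let $P$ be an orthogonal projection of rank $R$ whose range contains the columns of all $U_\mu$, and put $\calA'=\calA\times_1P\cdots\times_dP$. With $p=10\max_\mu r_\mu$,
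\[
 0<d!\,g_\bfr(\calA)=\langle\calA',T\calA'\rangle\le\|T\|_p\|\calA'\|^2\le\frac{d!}{c_\bfr}f_R(\calA),
\]
and both weak inequalities must be equalities. By Theorem~\ref{thm:schatten}, the ranges of the $U_\mu$ form a block configuration, so $\bfr$ is balanced. Moreover, $\|\calA'\|^2=f_R(\calA)$, and $\calA'$ lies in the range of $T$. Thus $\calA'\in V\otimes\cdots\otimes V$ for a $d$-dimensional subspace $V$ of the range of $P$. It is then also the orthogonal projection of $\calA$ onto $V\otimes\cdots\otimes V$, which gives $f_d(\calA)\ge f_R(\calA)$. The reverse inequality is clear.

Conversely, let $\bfr$ be balanced and $f_R(\calA)=f_d(\calA)$. Let $V$ be an optimal subspace for $f_d(\calA)$. The projection $\calA'$ of $\calA$ onto $V\otimes\cdots\otimes V$ is a Slater determinant. We choose a block configuration with dimensions $\bfr$ and sum $V$, and let $T$ be the associated operator. Theorem~\ref{thm:schatten} gives
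\[
 g_\bfr(\calA)\ge\langle\calA',T\calA'\rangle/d!=\|\calA'\|^2/c_\bfr=f_R(\calA)/c_\bfr,
\]
and (ii) supplies the opposite inequality.
\end{proof}

Part (i) does not require $\calB$ to be optimal. It applies, for instance, to every iterate of the higher-order orthogonal iteration~\cite{DDV}. Projecting $\calA$ onto $V\otimes\cdots\otimes V$, with $V=V_1+\cdots+V_d$, is at least as accurate as using $c_\bfr\anti(\calB)$. The same guarantee therefore covers the merged factor of~\cite[Remark 4.4]{BK}.

\begin{remark}\label{rem:G2}
The rank $R$ in Theorem~\ref{thm:main} cannot in general be replaced by $\max_\mu r_\mu$. Let $\calA\in\R^{7\times7\times7}$ be the antisymmetric tensor whose nonzero entries with increasing indices are $1$ at $123$, $145$, $167$, $246$ and $-1$ at $257$, $347$, $356$. This is the associative calibration, whose values on triples of unit vectors have maximum $1$~\cite{HL}. Hence $f_3(\calA)=6$ by~\eqref{eq:BK}. The subtensor with index sets $\{1,2,3\}$, $\{4,5,6\}$, $\{4,5,7\}$ has seven entries of modulus one. Thus $g_{(3,3,3)}(\calA)\ge7$, while $c_{(3,3,3)}=1$.

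By continuity, $g_{(3,3,3)}>f_3$ on an open set of antisymmetric tensors. This also disproves the tentative conjecture in~\cite[Section 3.3]{BK} that, for $r\ge3$, a generic antisymmetric tensor has an antisymmetric best approximation of multilinear rank $(r,r,r)$.
\end{remark}

\subsection{Optimality of the upper bound}

While Slater determinants attain the lower bound for balanced ranks, random tensors come close to the upper bound for large ranks.

\begin{theorem}\label{thm:upper}
Fix $d\ge3$, and let $\bfr=(r,\ldots,r)$ and $n=R=dr$. Then
\[
 \lim_{r\to\infty}\ \max_{0\ne\calA\in\Lambda_d}\frac{f_R(\calA)}{C_\bfr\,g_\bfr(\calA)}=1 .
\]
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/d$. Let $\calA=\anti(\calG)$, where $\calG$ has independent standard normal entries. Put $D=\binom nd$ and $m^2=r^d/d!$, so that $C_\bfr=D/m^2$. The variable $f_R(\calA)=\|\calA\|^2$ is chi-squared with $D$ degrees of freedom. It exceeds $(1-\varepsilon)D$ with probability tending to one.

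For fixed $U_\mu\in\R^{n\times r}$ with orthonormal columns, each entry of $\calA\times_1U_1^T\cdots\times_dU_d^T$ has variance at most $1/d!$, by~\eqref{eq:antibound} for rank one. The norm of this tensor is thus a $1$-Lipschitz function of $\calG$ with mean at most $m$. By Gaussian concentration~\cite{Ledoux}, it exceeds $(1+\varepsilon)m$ with probability at most $\exp(-\varepsilon^2m^2/2)$.

By the usual volume argument, the set of $n\times r$ matrices with orthonormal columns contains an $\varepsilon$-net in the spectral norm with at most $(3/\varepsilon)^{nr}$ elements. There are at most $(3/\varepsilon)^{d^2r^2}$ tuples of $d$ net points, and $m^2/r^2\to\infty$. With probability tending to one, the bound $(1+\varepsilon)m$ therefore holds for all these tuples.

For arbitrary $Y_\mu\in\R^{n\times r}$, QR decompositions show that
\[
 \|\calA\times_1Y_1^T\cdots\times_dY_d^T\|\le g_\bfr(\calA)^{1/2}\prod_\mu\sigma_{\max}(Y_\mu).
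\]
Replacing optimal factors by net points, one mode at a time, we get $g_\bfr(\calA)^{1/2}\le(1+\varepsilon)m+d\varepsilon\,g_\bfr(\calA)^{1/2}$. For all large $r$, some $\calA$ thus satisfies
\[
 \frac{f_R(\calA)}{C_\bfr\,g_\bfr(\calA)}\ge\frac{(1-\varepsilon)(1-d\varepsilon)^2}{(1+\varepsilon)^2}.
\]
As $\varepsilon$ is arbitrary and the quotient never exceeds one, the claim follows.
\end{proof}

\subsection{Exact reduction to rank-$1$ approximation}

Theorem~\ref{thm:main} compares two approximation problems for the same tensor. If the tensor may be changed, then~\eqref{eq:BK} extends to every rank as an identity. For $d\le r\le n$, let $\calL$ be the tensor of order $r+1$ and size $n\times\cdots\times n\times n^{r-d}$ that represents the multilinear form
\[
 \calL(v_1,\ldots,v_r,\calZ)=\langle\calA\otimes\calZ,\anti(v_1\otimes\cdots\otimes v_r)\rangle .
\]
Here $\calZ$ ranges over all tensors of order $r-d$. For $r=d$, it is a scalar and $\calL$ is just $\calA$. The proof below uses the QR argument of~\cite{BK}.

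\begin{theorem}\label{thm:lift}
Let $\calA\in\R^{n\times\cdots\times n}$ be a nonzero antisymmetric tensor of order $d$, and let $d\le r\le n$. Then
\[
 f_r(\calA)=r!\binom rd\max\big\{\calL(v_1,\ldots,v_r,\calZ)^2:\ \|v_1\|=\cdots=\|v_r\|=\|\calZ\|=1\big\}.
\]
For every maximizer, $U=[v_1,\ldots,v_r]$ has orthonormal columns and attains $f_r(\calA)$.
\end{theorem}

\begin{proof}
Let $[v_1,\ldots,v_r]=UH$ be a QR decomposition with $U=[u_1,\ldots,u_r]$. Then $\calL(v_1,\ldots,v_r,\calZ)=\det(H)\,\calL(u_1,\ldots,u_r,\calZ)$. Here $|\det H|\le1$, with equality only if the $v_i$ are orthonormal. In an orthonormal basis that starts with $u_1,\ldots,u_r$,
\[
 \calL(u_1,\ldots,u_r,\calZ)=\frac1{r!}\sum_{\pi\in S_r}\sign(\pi)\,\calA\big(\pi(1),\ldots,\pi(d)\big)\,\calZ\big(\pi(d+1),\ldots,\pi(r)\big).
\]
For each $1\le i_1<\cdots<i_d\le r$, the $(r-d)!$ entries of $\calZ$ indexed by orderings of the remaining elements of $\{1,\ldots,r\}$ have coefficients $\pm(d!/r!)\calA(i_1,\ldots,i_d)$. All other entries have coefficient zero. Therefore
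\[
 \max_{\|\calZ\|=1}\calL(v_1,\ldots,v_r,\calZ)^2=\det(H)^2\,\frac{d!\,(r-d)!}{(r!)^2}\,\|\calA\times_1U^T\cdots\times_dU^T\|^2 .
\]
Both claims follow by maximizing over $v_1,\ldots,v_r$, since $f_r(\calA)>0$.
\end{proof}

\section{Conclusions}

The equivalence between antisymmetric rank-$d$ approximation and unstructured rank-$1$ approximation is the special case, with equal constants, of a two-sided comparison that holds for all multilinear ranks. Its lower bound comes with an explicit conversion of unstructured approximations into antisymmetric ones and is attained exactly for balanced ranks. Its upper bound is asymptotically optimal for fixed $d\ge3$ and equal, growing ranks. The underlying estimate controls all singular values of the antisymmetrizer on a tensor product of subspaces. We have not determined the best lower constant for unbalanced ranks, nor the smallest exponent for which~\eqref{eq:introschatten} holds.

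\end{document}
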